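# Incompressible Nash Equilibria in Decodable POMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning for Partially Observable Markov Games (POMGs) presumes that a player can replace its history with a compact latent variable. One justification is $L$-decodability, under which the belief depends only on the last $L$ steps. In this paper, we ask how much history an equilibrium must keep when observations are private and every player can decode its own belief. We show that it may have to keep almost all of it. For every $\delta>0$, we construct a fixed finite game with two players and two actions each. Actions do not affect the state, states two steps apart are independent, and each player's belief depends only on its last two observations. Yet for every large horizon $H$, every approximate Nash equilibrium with a small constant regret per step retains a $1-\delta$ fraction of the information in each player's history, at all steps between $\delta H$ and $(1-\delta)H$. Linear representations of these policies need dimension $2^{\Omega(H)}$. In contrast, approximate correlated equilibria of such games need only a window independent of $H$, and one-step decodability gives exact memoryless Nash equilibria.

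## 1 Introduction

POMGs model strategic interaction among agents who receive different signals about a hidden state. Since the number of histories grows exponentially with the horizon, algorithms usually plan with a summary of the history. For a single agent the belief is a sufficient summary, so any assumption that compresses the belief also compresses an optimal policy.

Recently, (1) developed representation learning for POMGs along these lines. Their $L$-step latent variable representation assumes that the last $L$ joint observations and actions determine the belief. If every policy can read this joint window, backward induction gives an $L$-step equilibrium. A decentralized player, however, reads only its own observations, and the corresponding assumption is that each player can decode its *own* belief. This raises a question: **if every player's belief has a two-step representation, does some approximate equilibrium have a compact representation of any kind?**

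Table 1: Memory per player for $\varepsilon H$-approximate equilibria of uncontrolled, privately $L$-decodable POMGs with at most $A$ actions per player.

| Solution concept | $L=1$ | $L\ge 2$ |
|---|---|---|
| Nash | last observation suffices | a $1-\delta$ fraction of the history can be necessary, for $\varepsilon=\varepsilon(\delta)$ |
| Correlated, coarse correlated | last observation suffices | last $O(LA\log A/\varepsilon^2)$ observations suffice |

We answer the question negatively. Our contributions are as follows.

- We prove a nearly maximal lower bound on the information that equilibrium policies retain. It covers every encoder, including randomized and time-dependent ones, and it allows total regret linear in $H$.
- We prove that linear representations of these policies need exponential dimension, even with unlimited numerical precision.
- We show that the lower bound needs both $L\ge2$ and the Nash solution concept (Table 1).

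### 1.1 RELATED WORK

**Short memory under partial observability.** Decodability of the state was studied for a single agent in (2), and (3) developed representations for decodable models. For games, history compression has been obtained with information sharing (4) and with decoupled dynamics (5). The truncation theorem of (6) assumes that a window of length $w$ approximately determines a player's belief about the others' windows of the same length. Private $L$-decodability determines that belief exactly from a window of length $w+L-1$. Our result shows that one extra step can rule out compression altogether.

**Higher-order beliefs.** Forecasting the forecasts of others goes back to (7). In linear models, equilibria have finite-state representations under exogenous ARMA signals (8), whereas exact equilibria can be infinite-dimensional under endogenous signals (9). The closest negative results are Bayesian games with no measurable approximate equilibrium, in the interim sense (10) and the ex ante sense (11). Types in (11) are infinite arrays indexed by a free semigroup. Our types are finite histories of one finite Markov chain. Equilibria therefore exist, and we bound how much they must remember.

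**Robust fixed points.** Our fixed-point map adapts the path constructions of Lin and Sternfeld (12) and of (13). Placing the path in an error-correcting code follows Rubinstein (14), and simulating gates by players or types follows (15; 16). The reported proof of PCP for PPAD (17) also tolerates failing gates, but we do not use it: our constraints must come from a single finite chain for all horizons. We also use linearity testing (18), the random access code argument of (19), and a hidden rotation in the spirit of Kaijser's filtering counterexample (20).

## 2 BACKGROUND

We consider POMGs with finite state, action and observation sets $\mathcal S,\mathcal A_i,\mathcal O_i$ and steps $h\in[H]$. The state $s_h$ emits a joint observation, of which player $i$ sees $o_{h,i}$. Its reward is $r_i(s_h,\boldsymbol a_h)\in[0,1]$. A policy $\pi_i$ uses the player's own observations and actions, and its value is the expected total reward. The game is *uncontrolled* if transitions do not depend on actions.

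**Definition 1** (Equilibria). *A product policy is an $\varepsilon$-approximate Nash equilibrium (NE) if no player gains more than $\varepsilon$ by changing its policy. In a correlated policy, a hidden random variable selects the players' policies. It is an $\varepsilon$-approximate correlated equilibrium (CE) if no player gains more than $\varepsilon$ by replacing its recommended actions with functions of the recommendation and its own history.*

Every approximate CE is an approximate coarse correlated equilibrium. These notions are ex ante, so an approximate equilibrium may behave arbitrarily on a small fraction of steps and histories.

**Definition 2** (Private $L$-decodability). *An uncontrolled POMG is privately $L$-decodable if, for all $h$ and $i$, the belief $\mathbb P(s_h=\cdot\mid o_{1:h,i})$ depends only on the last $L$ observations of player $i$.*

Using joint observations instead gives Definition 9 of (1). Our game satisfies both versions.

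**Definition 3** (Representation and rank). *A random variable $W$ is a step-$n$ representation of $\pi_i$ if $\pi_i$ can be executed as follows: $W$ is generated from $o_{1:n,i}$ and private randomness, and all later actions are generated from $W$, later observations and fresh randomness. The step-$n$ rank of $\pi_i$ is the least $d$ for which there are $\mathbb R^d$-valued maps $\phi,\mu_{h,a}$ with*

$$\mathbb P(a_{h,i}=a\mid o_{1:h,i})=\langle\phi(o_{1:n,i}),\mu_{h,a}(o_{n+1:h,i})\rangle\qquad\text{for all }h>n,\ a\in\mathcal A_i .$$

Windows, states of finite controllers and stochastic latent states are all representations.

## 3 REPRESENTATION COMPLEXITY OF EQUILIBRIA

We now state the main results. All proofs are given in Appendix B.

**Theorem 4** (Incompressibility of NE). *For every $\delta\in(0,1/2)$ there are $\varepsilon>0$, $H_0$ and a finite, time-homogeneous, uncontrolled POMG with two players and two actions each, such that:*

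1. *The state is the joint observation. It is stationary, and $(s_t)_{t\le h}$ is independent of $(s_t)_{t\ge h+2}$. Each player's observations are i.i.d. uniform. The game is privately $2$-decodable.*

*Moreover, for every $H\ge H_0$, every $\varepsilon H$-approximate NE $\pi$, each player $i$ and every integer $n\in[\delta H,(1-\delta)H]$:*

2. *Every step-$n$ representation $W$ of $\pi_i$ has mutual information*
$$I(W;o_{1:n,i})\ \ge\ (1-\delta)\,n\log_2|\mathcal O_i| .$$
3. *The step-$n$ rank of $\pi_i$ is at least $2^{\delta^3n/16-3}$.*

The entire observation history has entropy $n\log_2|\mathcal O_i|$, so part 2 is within a factor $1-\delta$ of the largest possible bound. The next statement follows from standard no-regret arguments.

**Proposition 5** (When windows suffice). *Consider an uncontrolled, privately $L$-decodable POMG with any number of players and at most $A\ge2$ actions each. If $L=1$, it has an exact NE that uses only current observations. For every $L$ and $\varepsilon\in(0,1)$, it has an $\varepsilon H$-approximate CE in which each player uses only its last $O(LA\log A/\varepsilon^2)$ observations.*

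**Remark 6** (Comparison with (1)). *The existence of an $L$-step NE, noted after Definition 9 of (1), thus does not extend to private policies. It matters that their decoder returns a belief. If every player could decode the state itself, playing an NE of each state's stage game would be an equilibrium of an uncontrolled POMG.*

**Remark 7** (Observed rewards). *Theorem 4 has a version with observed rewards. Stop the game after an unannounced uniform step in $[H]$. Pay only that step's rewards, as Bernoulli bits shown in the next observation, and reveal the state from then on. Beliefs remain decodable and values are divided by $H$. Total rewards now lie in $[0,1]$, and parts 2 and 3 apply to every $\varepsilon$-approximate NE on the histories that have not stopped.*

## 4 FORCING RECALL WITH LOCAL MAPS

We first construct an equation on functions of the history whose approximate solutions all recall old observations. The equation will be enforced only on average, so we protect its solution with an error-correcting code.

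### 4.1 Local Maps

Let $\Sigma=\mathbb F_2^4$. A *stream* in $\Sigma^h$ consists of four *tracks* $x,y,x',y'\in\mathbb F_2^h$. Tracks are indexed by age, so $x_j$ is the bit at step $h-j$. Let $\mathcal F$ be the set of functions $\Sigma^h\to[-1,1]$. Write $\|F\|=\mathbb E|F|$ and $\langle F,F'\rangle=\mathbb E[FF']$ for a uniform stream. The norm of a tuple is the sum of the norms, and $\mathrm{clip}$ is the projection onto $[-1,1]$.

A *channel* couples two i.i.d. uniform $\Sigma$-valued sequences $(\omega_t)_{t\in\mathbb Z}$ and $(\omega'_t)_{t\in\mathbb Z}$. It obtains $\omega'$ from $\omega$ in one of three ways:

- applying a fixed permutation of $\Sigma$ to every symbol;
- replacing a fixed set of tracks with independent bits;
- delaying or advancing one track by one step.

Its operator is $\mathsf PF=\mathbb E[F(\omega'_{1:h})\mid\omega_{1:h}]$. The *null* channel replaces all four tracks.

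**Definition 8** (Local map). *A family of maps between tuples in $\mathcal F$, one for each $h$, is local if it is computed by one finite acyclic circuit that does not depend on $h$. The allowed gates are the source $(-1)^{x_0y_0}$, channel operators, and pointwise Lipschitz functions $[-1,1]^k\to[-1,1]$.*

### 4.2 A Map with One Robust Fixed Point

Fix a prime $K$ and $b\in[K-1]$. Put $N=\lceil h/K\rceil$ and

$$\chi_m(x,y)=(-1)^{\sum_{j=0}^{m-1}x_{bj}\,y_{Kj}},\qquad 0\le m\le N .$$

**Lemma 9** (Local test). *There are local maps $w,\mathrm{Dec},S_+,S_-$, where $w(F)$ is a constant in $[0,1]$, with the following properties for every $h$ and every $F\in\mathcal F$ that depends only on $x,y$.*

1. *If $\|F-\chi_m\|\le1/2000$ for some $m$, then $w(F)=1$.*
2. *If $w(F)>0$, then $\mathrm{Dec}\,F=\chi_m$ and $\|F-\chi_m\|\le1/8$ for some $m$.*
3. *$S_+\chi_m=\chi_{\min\{m+1,N\}}$ and $S_-\chi_m=\chi_{\max\{m-1,0\}}$.*

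**Lemma 10** (Robust fixed point). *There is a local map $\Phi:\mathcal F^2\to\mathcal F^2$ such that, for all $h$ and $Z$,*
$$\|Z-(\chi_N,\chi_N)\|\le4\cdot10^5\,\|Z-\Phi(Z)\| .$$

### 4.3 Networks

A *network* is a finite directed graph of *gates* and *wires*. It has no loops and at most one wire between any two gates, but it may have cycles. Each wire $e$ has a real weight $c_e$ and a channel operator $\mathsf P_e$. Each gate $v$ has a bias $\beta_v$, a real function of the newest symbol. The residual of an assignment of functions $F_v\in\mathcal F$ to the gates is

$$\mathrm{res}(F)=\sum_v\Big\|F_v-\mathrm{clip}\Big(\beta_v+\sum_{e:v'\to v}c_e\mathsf P_eF_{v'}\Big)\Big\| .$$

We define $4(K-1)+1$ *targets*. For each $b\in[K-1]$ and each track, one target is $(-1)^B$, where $B$ is the bit of age $b(N-1)$ on that track. The last target is $\chi_N$ with $b=1$.

**Lemma 11** (Forcing the targets). *For every prime $K$ and $\zeta>0$ there are a constant $C$ and a network with the following property. Each target $f$ has a gate $v(f)$ with an outgoing wire such that, for every $h$ and every assignment,*
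$$\|F_{v(f)}-f\|\le\zeta+C\,\mathrm{res}(F).$$

## 5 FROM NETWORKS TO DECODABLE POMGS

We now turn a network into a game in which player 1 plays the gates and player 2 plays the wires. All channels run in parallel, and their positions are rotated at each step by an offset that neither player knows.

### 5.1 Construction

Label the gates and wires by distinct powers of three, denoted $\ell(\cdot)$. Choose integers $D\ge1$ and $q>3\max\ell$. Take independent channels $(\omega^{j,1},\omega^{j,2})$ for $j\in\mathbb Z_q$, with operators $\mathsf P_j$. For each wire $e:v'\to v$, channel $\ell(e)+\ell(v')$ is the identity, and channel $\ell(e)+\ell(v)$ has operator $\mathsf P_e$. All other channels are null.

For every $t\in\mathbb Z$ and each player $i$, independently draw a uniform label $u_{t,i}\in\mathbb Z_q$ and a uniform threshold $\vartheta_{t,i}\in\{-1+(2k-1)/D:k\in[D]\}$. Set $\kappa_t=u_{t,1}+u_{t,2}$ and

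$$o_{t,i}=\Big(u_{t,i},\ \ u_{t,-i}-u_{t-1,-i},\ \ \vartheta_{t,i},\ \ (\omega_t^{\kappa_t+l,\,i})_{l\in\mathbb Z_q}\Big),\qquad s_t=(o_{t,1},o_{t,2}).$$

We call the position $l$ a *slot*. Note that $|\mathcal O_i|=q^2D\,16^q$. At step $h$, player $i$ knows $\kappa_h-\kappa_t$ for all $t\in[h]$. It can therefore assemble the streams $X_i^l=\omega_{1:h}^{\kappa_h+l,\,i}$ without knowing $\kappa_h$.

For each wire $e:v'\to v$, put $c_1(\ell(v),\ell(e))=c_e$ and $c_2(\ell(e),\ell(v'))=1$. For each gate $v$, put $\beta_1(\ell(v),\cdot)=\beta_v$. All other values of $c_i$ and $\beta_i$ are zero. Actions are $\pm1$, and

$$r_i=\frac12+\frac{a_i}{2R}\Big(q\,c_i(u_i,u_{-i})\,a_{-i}+\beta_i(u_i,\omega^{\kappa,i})-\vartheta_i\Big),$$

where all variables are current and $R$ is large enough that $r_i\in[0,1]$.

### 5.2 Guarantees

**Lemma 12** (Decodability). *The game satisfies part 1 of Theorem 4.*

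For a product policy, let $g_h$ be the sum over both players of the largest gain in expected step-$h$ reward from a unilateral deviation.

**Lemma 13** (Equilibria compute the targets). *Use the network of Lemma 11. There is $C'$, independent of $D$ and $q$, with the following property. For each target $f$ and player $i$, some label $u$ satisfies*
$$\mathbb P\big(a_{h,i}\ne f(X_i^0)\mid u_{h,i}=u\big)\le\zeta+C'\big(1/D+DRq\,g_h\big)$$
*for every product policy and every $h$.*

As $h$, $b$ and the rotation vary, the targets ask for almost every bit that the player has seen. This yields Theorem 4.

## 6 CONCLUSION

In this paper, we showed that compact beliefs do not imply compact Nash equilibria. Two observations can determine each player's belief while every approximate NE stores almost the whole history, although approximate CE need only bounded windows. The game is large and $\varepsilon(\delta)$ is small; we have not optimized either. Decodability also concerns the true prior: a player told $\kappa_t$ once would know it forever. The theorem therefore does not address games whose private filters forget arbitrary priors.

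## REFERENCES

(1) *Optimistic Value Iteration with Representation Learning for Low-Rank POMGs.* Manuscript.

(2) Y. Efroni, C. Jin, A. Krishnamurthy, S. Miryoosefi. Provable reinforcement learning with a short-term memory. ICML, 2022.

(3) H. Zhang, T. Ren, C. Xiao, D. Schuurmans, B. Dai. Provable representation with efficient planning for partially observable reinforcement learning. ICML, 2024.

(4) X. Liu, K. Zhang. Partially observable multi-agent RL with (quasi-)efficiency: the blessing of information sharing. ICML, 2023.

(5) P. Jordan, M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377.

(6) L. Sang, C. Maheshwari. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131.

(7) R. Townsend. Forecasting the forecasts of others. J. Political Economy, 1983.

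(8) Z. Huo, N. Takayama. Rational expectations models with higher-order beliefs. Rev. Economic Studies, 2025.

(9) R. Chahrour, K. Jurado. Revisiting the forecasts of others. Working paper, 2024.

(10) Z. Hellman. A game with no Bayesian approximate equilibria. J. Economic Theory, 2014.

(11) R. S. Simon, G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. arXiv:1702.02090.

(12) P. K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. Proc. AMS, 1985.

(13) M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.

(14) A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

(15) C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. SIAM J. Computing, 2009.

(16) A. Rubinstein. Inapproximability of Nash equilibrium. STOC, 2015.

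(17) OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, 2026.

(18) M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.

(19) A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. JACM, 2002.

(20) T. Kaijser. A limit theorem for partially observed Markov chains. Ann. Probability, 1975.

(21) G. Cybenko. Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems, 1989.

(22) A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.

## A ADDITIONAL NOTATIONS

Write $[\cdot]_0^1$ for the projection onto $[0,1]$ and $(\cdot)_+$ for the positive part. Channel operators fix constants, preserve means and do not increase $\|\cdot\|$. Their adjoints are channel operators. Local maps are therefore Lipschitz uniformly in $h$. Inner products, viewed as constant functions, are local: multiply, then apply the null channel.

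If $\chi$ takes values $\pm1$ and $F\in\mathcal F$, then
$$\|F-\chi\|=1-\langle F,\chi\rangle ,\tag{1}$$
which is affine in $F$. For a binary matrix $M$, put $\chi_M=(-1)^{x^\top My}$. Since $\mathbb E\chi_M=\mathbb P(My=0)$,
$$\mathbb E\chi_M=2^{-\operatorname{rank}M},\qquad\text{and hence}\qquad\|\chi_m-\chi_{m'}\|=1-2^{-|m-m'|}.\tag{2}$$

## B THEORETICAL ANALYSIS

### B.1 PROOF OF SEC. 4

*Proof of Lemma 9.* **Testing bilinearity.** Define $\theta=\theta_1+\theta_2$, where
$$\theta_1=1-\mathbb E[F(x,y)F(x',y)F(x+x',y)],\qquad\theta_2=1-\mathbb E[F(x,y)F(x,y')F(x,y+y')].$$
The two expectations are local, because each substitution comes from an invertible linear map of $\Sigma$. Both $\theta_1$ and $\theta_2$ are nonnegative, are $3$-Lipschitz in $F$, and vanish on every $\chi_M$.

Suppose $\theta\le1/112$. Conditioning on $y$ gives $\theta_1(y)=1-\sum_v\hat F_y(v)^3$, where $\hat F_y$ is the Fourier transform of $F(\cdot,y)$. If $\theta_1(y)<1$, Parseval's identity gives a coefficient $\hat F_y(v)\ge1-\theta_1(y)$. Otherwise every character is within $2\le2\theta_1(y)$ of $F(\cdot,y)$. Thus some $F'=(-1)^{x\cdot v(y)}$ has $\|F-F'\|\le2\theta$, and in fact $\|F-F'\|\le2\theta_1$. Moreover,
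$$\mathbb P\big(v(y)+v(y')\ne v(y+y')\big)=\theta_2(F')\le\theta_2+6\theta_1\le6\theta .$$
By Lemma 14, some $M\in\mathbb F_2^{h\times h}$ has $\|F'-\chi_M\|=\mathbb P(v(y)\ne My)\le12\theta$. Hence $\|F-\chi_M\|\le14\theta\le1/8$.

**Decoding.** Let
$$\mathrm{Dec}\,F=\mathrm{clip}\Big(2\,\mathbb E_{x',y'}\big[F(x',y')F(x+x',y')F(x',y+y')F(x+x',y+y')\big]\Big).$$
For $F=\chi_M$ the product equals $\chi_M(x,y)$. For fixed $(x,y)$, each of the four arguments is uniform. So if $\|F-\chi_M\|\le1/8$, the expectation is within $1/2$ of $\chi_M(x,y)$, and $\mathrm{Dec}\,F=\chi_M$ at every point.

**Recognizing $\chi_m$.** Let $S$ delay $x$ by $b$ steps and $y$ by $K$ steps, and then multiply by $(-1)^{x_0y_0}$:
$$SF=(-1)^{x_0y_0}\,\mathbb E\,F\big((x_{j+b})_{j<h},(y_{j+K})_{j<h}\big).$$
The expectation is over the bits of age at least $h$. Identify a matrix $M$ with the polynomial $\sum M_{jk}\mathsf x^j\mathsf y^k$ over $\mathbb F_2$. Applying equation 2 to the extended tracks gives
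$$\langle\chi_M,S\chi_M\rangle=2^{-\operatorname{rank}J},\qquad J=1+(1+\mathsf x^b\mathsf y^K)M .$$

The substitution $\mathsf x=\mathsf z^K$, $\mathsf y=\mathsf z^{-b}$ sends $J$ to $1$, so $J\neq0$. If $J$ has rank one, then $J=U(\mathsf x)V(\mathsf y)$ with $U(\mathsf z^K)V(\mathsf z^{-b})=1$. The units of $\mathbb F_2[\mathsf z^{\pm1}]$ are monomials, so $J=\mathsf x^j\mathsf y^k$ with $Kj=bk$. As $b$ and $K$ are coprime, $J=(\mathsf x^b\mathsf y^K)^m$ for some $m\ge0$. Therefore $M=\sum_{j<m}(\mathsf x^b\mathsf y^K)^j$. Its size forces $m\le N$, so $\chi_M=\chi_m$. Conversely, every $\chi_m$ gives rank one.

The inner product is thus $1/2$ on the functions $\chi_m$ and at most $1/4$ on all other $\chi_M$. Parts 1 and 2 follow with
$$w(F)=[2-224\,\theta]_0^1\cdot\big[4\langle\mathrm{Dec}\,F,S\,\mathrm{Dec}\,F\rangle-1\big]_0^1 ,$$
since $6/2000<1/224$.

**Neighbors.** For $m<N$ we have $S\chi_m=\chi_{m+1}$. Since $y_{KN}$ is averaged out, $S\chi_N$ is $\chi_N$ times a nonnegative function. The adjoint $S^*$ multiplies by $(-1)^{x_0y_0}$ and then advances the tracks. Thus $S^*\chi_m=\chi_{m-1}$ for $m\ge1$, and $S^*\chi_0=1/2$. Part 3 holds with $S_+F=\mathrm{clip}(2SF+F)$ and $S_-F=\mathrm{clip}(2S^*F)$. $\square$

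*Proof of Lemma 10.* We construct a local $\Phi$ such that
$$\|Z-\Phi(Z)\|\le10^{-5}\quad\Longrightarrow\quad\Phi(Z)=(\chi_N,\chi_N).\tag{3}$$
This suffices because $\mathcal F^2$ has diameter $4$. The map first averages out $x',y'$, and its output depends only on $x,y$. This averaging cannot increase $\|Z-\Phi(Z)\|$, so we may assume that $Z=(Z_1,Z_2)$ depends only on $x,y$.

**The map.** Let $z_k=(\chi_{\lceil k/2\rceil},\chi_{\lfloor k/2\rfloor})$ for $0\le k\le2N$. By equation 2, consecutive points are at distance $1/2$, and other pairs are at distance at least $1$. Put $z_k=z_0$ for $k<0$ and $z_k=z_{2N}$ for $k>2N$. Define the path $\gamma(t)=\sum_{k\in\mathbb Z}(1-|t-k|)_+z_k$.

For $0\le k\le2N$, let $\lambda_k(Z)=(1-2\|Z-z_k\|)_+$, and let all other $\lambda_k$ be zero. Put $\Lambda=\sum_k\lambda_k$. By the triangle inequality, at most two weights are positive, they are consecutive, and $\Lambda\le1$. On the path, $\Lambda=1$. Set
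$$\alpha=[1-1000(1-\Lambda)]_0^1,\qquad\alpha'=\min\{1,2\alpha\},\qquad t=\sum_kk\lambda_k/\Lambda ,$$
$$\Phi(Z)=(1-\alpha')z_0+\alpha'\,\gamma\big(t+\max\{-2,\,8\alpha-6\}\big).$$
When $\alpha=0$, this means $\Phi(Z)=z_0$.

**Approximate fixed points.** Let $Z'=\Phi(Z)$ and suppose $\|Z-Z'\|\le10^{-5}$. Each $\lambda_k$ is $2$-Lipschitz. If $Z'$ lies on the path, then $\Lambda(Z)\ge1-4\cdot10^{-5}$, so $\alpha\ge0.96$. In particular, $\alpha\ne0$.

Choose $k$ maximizing $\lambda_k(Z)$. Then $|t-k|\le1/2$ and $\lambda_k(Z)>1/3$, so $\|Z'-z_k\|<1/2$. By equation 1, $Z'$ is not a convex combination of points $z_j$ different from $z_k$.

If $\alpha\le1/2$, then $Z'$ is a convex combination of $z_0$ and points $z_j$ with $j\le k-1$. This forces $k=0$ and $Z'=z_0$. Then $Z'$ lies on the path and $\alpha\ge0.96$, a contradiction.

Hence $\alpha>1/2$, so $Z'$ lies on the path and $\alpha\ge0.96$. It follows that $Z'=\gamma(t')$ with $t'\ge t+1.68>k+1$. This forces $k=2N$ and $Z'=z_{2N}$, which proves equation 3.

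**Locality.** Suppose $w(Z_p)>0$ for some $p\in\{1,2\}$, so that $\mathrm{Dec}\,Z_p=\chi_m$. If $\lambda_k>0$, the $p$-th component of $z_k$ is within $1/2+1/8<3/4$ of $\chi_m$. By equation 2, $|k-2m|\le3$.

Using $S_\pm$, compute $z_{2m+j}$ for $|j|\le5$. For $j\ge1$, the indicator of $2m+j\le2N$ equals $2\|z_{2m+j}-z_{2m+j-1}\|$. For $j\le-1$, the indicator of $2m+j\ge0$ equals $2\|z_{2m+j}-z_{2m+j+1}\|$. Thus the seven weights $\lambda_{2m+j}$, $|j|\le3$, can be computed locally.

Now $\Phi(Z)$ is a convex combination of $z_0=(1,1)$ and these eleven points. Its coefficients are fixed Lipschitz functions of the seven weights, because $t-2m=\sum_jj\lambda_{2m+j}/\max\{\Lambda,1/2\}$ whenever $\alpha>0$. We obtain a local map $\Phi_p$ that equals $\Phi$ whenever $w(Z_p)>0$. On other inputs, we clip any value that leaves its stated range.

Next suppose $\alpha>0$, so $\Lambda>0.999$. If only $\lambda_k$ is positive, then $\|Z-z_k\|<1/2000$. If two weights are positive, then $\|Z-z_k\|+\|Z-z_{k+1}\|<1/2+1/2000$. The component in which $z_k$ and $z_{k+1}$ differ contributes at least $1/2$ to this sum. So $Z$ is within $1/4000$ of them in the other component. In both cases $w(Z_1)=1$ or $w(Z_2)=1$. Therefore, for every $Z$,
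$$\Phi(Z)=w(Z_1)\Phi_1(Z)+(1-w(Z_1))\big(w(Z_2)\Phi_2(Z)+(1-w(Z_2))z_0\big),$$
and the right side is local. $\square$

*Proof of Lemma 11.* For the corresponding $b$, each target equals $\Psi_f(\chi_N,\chi_N)$ for some local map $\Psi_f$. Indeed,
$$2\,\mathbb E_y[\chi_N\cdot S_-\chi_N]-1=(-1)^{x_{b(N-1)}},$$
and permuting the tracks gives the other bit targets.

For each $b$, run the circuits for $\Phi$ and the $\Psi_f$ on a common input $Z$. Add equations setting $Z$ equal to the output of $\Phi$, and let $v(f)$ be the output gate of $\Psi_f$. Suppose that every equation holds with error at most $\xi$ in norm. Induction along the circuits bounds $\|Z-\Phi(Z)\|$ and $\|F_{v(f)}-\Psi_f(Z)\|$ by $O(\xi)$. Lemma 10 then gives $\|F_{v(f)}-f\|\le C_0\xi$, where $C_0$ depends only on $K$.

Source, channel and copy equations already have the form of network gates. By Lemma 15, we can replace each pointwise gate with two network layers of uniform error at most $\zeta/C_0$. Insert copy gates to make the graph simple, and attach one copy gate to each $v(f)$. Any assignment to this network satisfies the original equations with $\xi=\zeta/C_0+C_1\mathrm{res}(F)$, where $C_1$ depends only on the network. $\square$

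### B.2 PROOF OF SEC. 5

*Proof of Lemma 12.* The state determines the current labels and all current channel symbols. The next state is a function of these and fresh randomness, so the states form a stationary Markov chain. Also, $s_t$ is a function of i.i.d. randomness drawn at steps $t-1$ and $t$. This gives the independence claim.

For each player, $u_{h,i}$ and the increments $u_{t,i}-u_{t-1,i}$, $t\in[h]$, are independent and uniform. Given all labels, either player's slot symbols are i.i.d. uniform. Hence each player's observations are i.i.d. uniform, and $u_{h,-i}$ is uniform given $o_{1:h,i}$.

Let $h\ge2$, and condition also on $u_{h,-i}$. This determines the channel in every slot. Each bit of the opponent's current symbol in slot $l$ is then either an independent uniform bit or a function of the last two symbols of $X_i^l$. The pair $(o_{h-1,i},o_{h,i})$ determines those two symbols and the increment $u_{h,i}-u_{h-1,i}$. The opponent's threshold is independent of everything else. So this pair determines the belief. $\square$

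*Proof of Lemma 13.* **Best responses.** Fix $h$. Let $\Delta$ collect both players' label increments at steps $2,\dots,h$, which both players know. Player $i$'s observations are equivalent to the following data: $\Delta$, the label $u_{h,i}$, the streams $X_i=(X_i^l)_l$, its thresholds, and the increment it saw at step 1. The last two items are independent of the rest and of the opponent's observations. Define
$$F_{i,u}(X)=\mathbb E[a_{h,i}\mid\Delta,\ u_{h,i}=u,\ X_i=X],\qquad\mathsf T_j=\bigotimes_{l\in\mathbb Z_q}\mathsf P_{j+l}.$$
Given its observations and label $u$, player 1's expected reward for action $a$ is $\frac12+\frac a{2R}(\sigma-\vartheta_{h,1})$, where
$$\sigma=\beta_1(u,\cdot)+\sum_{u'}c_1(u,u')\,\mathsf T_{u+u'}F_{2,u'} .$$
The analogous formula holds for player 2 with adjoint operators.

Averaging $\operatorname{sgn}(\sigma-\vartheta)$ over the threshold gives $\mathrm{clip}(\sigma)$ to within $1/D$. Also, $\mathbb P(|\sigma-\vartheta|<1/D)\le1/D$. Outside this event, playing the wrong sign loses at least $1/(DR)$. Each label has probability $1/q$, so for each player and label,
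$$\mathbb E_\Delta\|F_{i,u}-\mathrm{clip}(\sigma)\|\le\eta:=3/D+2DRq\,g_h.\tag{4}$$

**Removing the other slots.** Write $\bar F$ for the average of $F$ over all slots except slot 0. For a wire $e:v'\to v$, put $j=\ell(e)+\ell(v)$ and $j'=\ell(e)+\ell(v')$. We claim that
$$\mathsf T_j\mathsf T_{j'}^*F=\mathsf P_e\bar F.\tag{5}$$

Suppose channels $j+l$ and $j'+l$ are both non-null. Then $j+l\equiv\ell(e_1)+\ell(v_1)$ and $j'+l\equiv\ell(e_2)+\ell(v_2)$ modulo $q$, where $v_k$ is an endpoint of the wire $e_k$. Since $q>3\max\ell$, we have an equality of integers
$$\ell(e_1)+\ell(v_1)+\ell(v')=\ell(e_2)+\ell(v_2)+\ell(v).$$
No label appears three times on either side, and $v\ne v'$. Uniqueness of ternary expansions gives $e_1=e_2$, $v_1=v$ and $v_2=v'$. Only one wire joins these gates, so $e_1=e$ and $l=0$.

Thus, in every slot $l\ne0$, one factor of $\mathsf P_{j+l}\mathsf P^*_{j'+l}$ is null, and the product averages the slot out. In slot 0 the product is $\mathsf P_e$. This proves equation 5.

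**The targets.** Put $F_v=F_{1,\ell(v)}$ and $F_e=F_{2,\ell(e)}$. For a wire, equation 4 reads $\mathbb E\|F_e-\mathsf T^*_{j'}F_{v'}\|\le\eta$. Substituting this into equation 4 for a gate and using equation 5, we get
$$\mathbb E\Big\|F_v-\mathrm{clip}\Big(\beta_v+\sum_{e:v'\to v}c_e\mathsf P_e\bar F_{v'}\Big)\Big\|\le\Big(1+\sum_{e:v'\to v}|c_e|\Big)\eta .$$
The clipped function depends only on slot 0, so we may replace $F_v$ with $\bar F_v$. Hence $\mathbb E\,\mathrm{res}(\bar F)=O(\eta)$, and Lemma 11 gives $\mathbb E\|\bar F_{v(f)}-f\|\le\zeta+O(\eta)$. The constants depend only on the network.

A wire $e$ leaving $v(f)$ satisfies $\mathbb E\|\bar F_e-\bar F_{v(f)}\|\le\eta$, because channel $\ell(e)+\ell(v(f))$ is the identity. Finally, by equation 1, the error probability at label $u$ is $\frac12\mathbb E\|\bar F_{i,u}-f\|$. Take $u=\ell(v(f))$ for player 1 and $u=\ell(e)$ for player 2. $\square$

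### B.3 PROOF OF SEC. 3

*Proof of Theorem 4.* Let $\mathrm h_2$ be the binary entropy. Choose, in order:

- a prime $K\in[8/\delta^3,16/\delta^3]$, and $p\in(0,1/4]$ with $\mathrm h_2(p)\le\delta/4$;
- the network of Lemma 11 with $\zeta=p/3$, and then $D\ge3C'/p$;
- $q>3\max\ell$ so large that $4q\ge(1-\delta/4)\log_2(q^2D\,16^q)$, and then $R$;
- $C''=C'DRq$, $\ \varepsilon=p\delta/(12KC'')$ and $H_0=2K/\delta$.

Part 1 is Lemma 12. A deviation affects neither the observations nor the opponent's actions, so a player can optimize all steps separately. Hence an $\varepsilon H$-approximate NE has $\sum_hg_h\le2\varepsilon H$. The error in Lemma 13 is at most $2p/3+C''g_h$.

**Almost every past step is queried.** Let $\mathcal T$ be the set of integers in $[\delta n/4,n]$. Then $|\mathcal T|\ge(1-\delta/4)n\ge\delta H/2$. For $t\in\mathcal T$, put $c=\lceil Kt/H\rceil\in[K-1]$ and write $t-1=cm+r$ with $0\le r<c$. Set $h(t)=1+Km+r$ and $b(t)=K-c$. At step $h=h(t)$ we have $N-1=m$ and $h-b(t)m=t$. So the bit targets with parameter $b(t)$ recall step $t$.

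We check that $n<h\le H$. First, $h-1\le K(t-1)/c<H$. Second, $Kt\ge2H/\delta$ and $m\ge t/c-1$, so
$$h>\frac{Kt}c-K\ge\frac H{1+H/(Kt)}-K\ge(1-\delta/2)H-K\ge n .$$

The pair $(h(t),b(t))$ determines $t$, so each $h$ is used at most $K$ times. The average of $g_{h(t)}$ over $\mathcal T$ is therefore at most $4K\varepsilon/\delta$. Consequently, the average error of these targets is at most $p$.

**Information.** Let $B$ be the vector of the $4q|\mathcal T|$ slot bits that player $i$ sees at steps in $\mathcal T$. Let $Y$ collect the first three coordinates of its first $n$ observations. Then $B$ is uniform and independent of $Y$.

Consider the bit $B_{t,l,\nu}$ at step $t$, in slot $l$, on track $\nu$. Put $h=h(t)$, let $u$ be the label of the corresponding target, and define the event
$$Q=\{u_{h,i}=u,\ \kappa_h-\kappa_t=l\}.$$
On $Q$, the target equals $(-1)^{B_{t,l,\nu}}$. Let $p_{t,l,\nu}$ be the probability, given $Q$, that $a_{h,i}$ differs from it.

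Given all earlier observations, $Q$ prescribes the first two coordinates of $o_{h,i}$ and has probability $q^{-2}$. This has two consequences. First, the average of $p_{t,l,\nu}$ over $l$ is the error in Lemma 13, so the average over $(t,l,\nu)$ is at most $p$. Second, $Q$ is independent of $(W,o_{1:n,i})$.

From $(W,Y)$, one can sample the later observations conditioned on $Q$ and run the policy. By this independence, the result predicts $B_{t,l,\nu}$ with error $p_{t,l,\nu}$. Subadditivity of entropy, Fano's inequality and concavity of $\mathrm h_2$ give
$$I(W;o_{1:n,i})\ge I(W;B\mid Y)\ge\sum_{t,l,\nu}\big(1-\mathrm h_2(p_{t,l,\nu})\big)\ge4q|\mathcal T|(1-\delta/4).$$
This is at least $(1-\delta/4)^3n\log_2|\mathcal O_i|$, which proves part 2.

**Rank.** Some $h\in[(1-\delta/2)H,H]$ has $g_h\le4\varepsilon/\delta$. At this step, consider the target $\chi_N$ with $b=1$. Given its label, the error is at most $p\le1/4$, so the action has correlation at least $1/2$ with $\chi_N(X_i^0)$.

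Every $x_j$ with $j<N$ arrives after step $n$, because $N-1\le H/K\le\delta H/8$. The bits $y_{Kj}$ arrive at all steps in $[h]$ congruent to $h$ modulo $K$. Hence $k\ge\lfloor n/K\rfloor$ of them arrive by step $n$. Fix all coordinates of $o_{1:h,i}$ except these $k$ bits and their $k$ partners $x_j$, in such a way that the correlation remains at least $1/2$.

The target becomes a $2^k\times2^k$ Hadamard matrix, with spectral norm $2^{k/2}$. If the step-$n$ rank is $d$, the expected action becomes a matrix of rank at most $d$ with entries in $[-1,1]$. Its nuclear norm is at most $\sqrt d\,2^k$. Therefore
$$\tfrac12\le4^{-k}\cdot2^{k/2}\cdot\sqrt d\,2^k,\qquad\text{so}\qquad d\ge2^{k-2}\ge2^{\delta^3n/16-3}.\qquad\square$$

*Proof of Proposition 5.* Suppose that each opponent's step-$h$ action distribution depends only on its last $w$ observations. We claim that player $i$'s conditional reward vector depends only on its last $w+L-1$ observations. This is trivial if $w\ge h$, so let $k=h-w+1>1$. The law of $s_k$ given $o_{1:k,i}$ depends only on the last $L$ of those observations. Given $s_k$, the states and joint observations from step $k$ onward are independent of earlier observations. Bayes' rule proves the claim.

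If $L=1$, at each step play an equilibrium of the finite Bayesian game whose types are the current observations. By the claim with $w=1$, no deviation benefits from a longer history.

For general $L$, run a copy of the algorithm in Lemma 16 for every $(h,i,o_{1:h,i})$. In each round, give it the conditional reward vector against the opponents' distributions in that round. By the claim and induction, the distributions in round $j$ use at most the last $1+(j-1)(L-1)$ observations. Run $T=O(A\log A/\varepsilon^2)$ rounds.

At each step, the correlated policy draws a fresh hidden round uniformly from $[T]$ and recommends independent actions from that round's distributions. Given a player's observations, its earlier recommendations carry no information about the current state, round or opposing actions. Its gain per step is therefore at most the swap regret divided by $T$, which is at most $\varepsilon$. $\square$

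## C TECHNICAL LEMMAS

We use the following published results.

**Lemma 14** (Linearity test (18)). *Let $v:\mathbb F_2^h\to\mathbb F_2^h$ satisfy $\mathbb P(v(y)+v(y')\ne v(y+y'))=\theta<1/6$ for independent uniform $y,y'$. Then $v$ differs from some linear map on at most a $2\theta$ fraction of inputs.*

**Lemma 15** (Uniform approximation (21)). *Every continuous function on $[-1,1]^k$ is a uniform limit of finite sums $c_0+\sum_jc_j\,\mathrm{clip}(A_j(\cdot))$ with $A_j$ affine.*

**Lemma 16** (Swap regret (22)). *There is a deterministic algorithm that chooses distributions over $A$ actions and, for every sequence of $T$ fully observed reward vectors in $[0,1]^A$, has swap regret $O(\sqrt{TA\log A})$.*
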